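# The Optimal Hölder Exponent for Boundary Perturbations of Mossolov's Problem in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract :** We determine how the optimal solution of Mossolov's problem in a smooth bounded plane domain depends on its boundary values. For loads bounded in $L^2$ and boundary values bounded in $C^3$, the dependence is Hölder continuous with exponent $4/7$, from the uniform norm to the $H^1$ norm. This improves the exponent $1/2$ given by quadratic growth, and it is optimal. In every such domain and every nonconstant $C^3$ direction, any modulus $o(t^{4/7})$ fails for some fixed $L^2$ load and some fixed $C^\infty$ boundary values. For bounded loads the exponent cannot exceed $7/12$.

**Keywords :** Nonsmooth optimization, directional stability, Hölder continuity, Mossolov's problem, calibration.

## 1. Introduction

Building on the finite dimensional work of Janin and Gauvin [9], Hilout [8] bounded the directional Lipschitz constant of the solution of a convex program in a Hilbert space. His example is the dependence of Mossolov's problem on its boundary values in dimension one. We take up this question in dimension two, where the problem describes a viscoplastic flow along a pipe [12], and we find the best estimate that holds there.

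Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary, let $F\in L^2(\Omega)$ and $\alpha,\beta>0$. The problem is :

$$\text{Minimize } J(u)=\int_\Omega\Big(\frac\alpha2|\nabla u|^2+\beta|\nabla u|-Fu\Big)\ \text{ subject to } u\in H^1(\Omega),\ u|_{\partial\Omega}=g. \tag{1}$$

After rescaling $u$ and $F$, we take $\alpha=\beta=1$. The unique solution is written $u(g)$.

A pair $(u,\lambda)$, with $u\in H^1$ and $\lambda$ a measurable vector field, is called *calibrated* if $|\lambda|\le1$ and $\lambda\cdot\nabla u=|\nabla u|$ a.e. By convex duality [5], a function $u$ with trace $g$ is optimal if and only if it belongs to a calibrated pair such that

$$-\operatorname{div}(\nabla u+\lambda)=F. \tag{2}$$

Any two calibrated pairs $(u,\lambda)$, $(v,\mu)$ satisfy

$$(\lambda-\mu)\cdot\nabla u\ge\tfrac12|\nabla u|\,|\lambda-\mu|^2,\qquad(\mu-\lambda)\cdot\nabla v\ge0. \tag{3}$$

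Testing with a positive part shows that $u(\cdot)$ preserves order. It also commutes with adding constants, so

$$\|u(\tilde g)-u(g)\|_\infty\le\|\tilde g-g\|_\infty. \tag{4}$$

In §2 and §3 we work under two assumptions :

**H1:** $\|F\|_{L^2(\Omega)}\le M$.

**H2:** $\|g\|_{C^3(\partial\Omega)}\le M$ and $\|\tilde g\|_{C^3(\partial\Omega)}\le M$.

The usual argument, based on (2) and (3), gives $\|u(g+th)-u(g)\|_{H^1}=O(t^{1/2})$. We prove under H1 and H2 that

$$\|u(\tilde g)-u(g)\|_{H^1}\le C\|\tilde g-g\|_\infty^{4/7}$$

(Theorem 3.2). We then show that, for $L^2$ loads, the power $t^{4/7}$ cannot be improved in any nonconstant $C^3$ direction, even for $C^\infty$ boundary values and with a constant depending on the data (Theorem 4.1).

We write $s^+=\max(s,0)$, and $\Pi_I$ for the projection of $\mathbb R$ onto a closed interval $I$.

## 2. Second-order estimates

In this section and the next, $C$ depends only on $\Omega$ and $M$. For $g=0$, the first lemma is due to Brezis [2, Theorem 15]. We follow his resolvent method and estimate the boundary term produced by $g$.

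**Lemma 2.1.** *Under H1 and H2, $\|u(g)\|_{H^2(\Omega)}\le C$. Hence every $\lambda$ in (2) satisfies $\|\operatorname{div}\lambda\|_{L^2}\le C$.*

*Proof.* Put $u=u(g)$. For $\varepsilon>0$, let $z\in H^3(\Omega)$ solve $z-\varepsilon\Delta z=u$ with trace $g$. Then $\Delta z\in H_0^1$. Testing (2) with $z-u=\varepsilon\Delta z$ and using convexity, we get

$$\|\Delta z\|_2^2\le\|F\|_2\|\Delta z\|_2+\frac1\varepsilon\int_\Omega(|\nabla z|-|\nabla u|). \tag{5}$$

Let $j(\xi)=(\delta^2+|\xi|^2)^{1/2}$ with $\delta>0$, and let $n$ be the outer normal. Since $D^2j\ge0$,

$$\frac1\varepsilon\int_\Omega\big(j(\nabla z)-j(\nabla u)\big)\le\int_\Omega Dj(\nabla z)\cdot\Delta\nabla z\le\int_{\partial\Omega}Dj(\nabla z)\cdot D^2z\,n=:I.$$

On $\partial\Omega$ write $\nabla z=g'\tau+qn$, where $\tau$ is the unit tangent and primes denote arc length derivatives. Because $\Delta z=0$ there, $D^2z(\tau,n)$ and $D^2z(n,n)$ differ from $q'$ and $-g''$ by at most $C|\nabla z|$. With $b=(\delta^2+g'^2)^{1/2}$, this gives

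$$I\le\int_{\partial\Omega}\frac{g'q'-qg''}{\sqrt{b^2+q^2}}+C\int_{\partial\Omega}|\nabla z|.$$

Moreover,

$$\frac{g'q'}{\sqrt{b^2+q^2}}=g'\Big(\operatorname{arsinh}\frac qb\Big)'+\frac{q}{\sqrt{b^2+q^2}}\,\frac{g'^2g''}{b^2}.$$

We integrate by parts and use $|\operatorname{arsinh}s|\le C|s|^{1/4}$ to obtain

$$I\le C\int_{\partial\Omega}\big(1+|\nabla z|+g''^2b^{-1/2}\big).$$

Let $\Phi(s)=\int_0^s(\delta^2+\sigma^2)^{-1/4}d\sigma$, so that $|\Phi(s)|\le2|s|^{1/2}$. Then

$$\int_{\partial\Omega}g''^2b^{-1/2}=-\int_{\partial\Omega}g'''\,\Phi(g')\le C.$$

Thus $I\le C(1+\|z\|_{H^2})\le C(1+\|\Delta z\|_2)$. Letting $\delta\to0$, we deduce from (5) that $\|z\|_{H^2}\le C$. Finally, $z\to u$ in $L^2$ as $\varepsilon\to0$. ∎

**Lemma 2.2.** *Let $(u,\lambda)$, $(v,\mu)$ be calibrated pairs in a bounded Lipschitz domain $O$, with $\operatorname{div}\lambda,\operatorname{div}\mu\in L^2(O)$.*

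*i) If $B$ is a finite union of bounded intervals, then*

$$\int_{O\cap\{u\in B\}}|\nabla u|\le|B|\Big(|\partial O|+\int_O|\operatorname{div}\lambda|\Big).$$

*ii) Let $T$ be nondecreasing, Lipschitz and piecewise $C^1$, and let $\eta\ge0$ be Lipschitz with compact support in $O$. Then*

$$\int\eta\,T'(u-v)|\nabla u|\,|\lambda-\mu|^2\le2\int|T(u-v)|\big(\eta|\operatorname{div}(\lambda-\mu)|+|\nabla\eta|\,|\lambda-\mu|\big).$$

*Proof.* For i), integrate $\lambda\cdot\nabla X(u)$ by parts, where $X(s)=|B\cap\,]-\infty,s]|$. For ii), integrate $\eta(\lambda-\mu)\cdot\nabla T(u-v)$ by parts and use (3). ∎

From here to the end of §3, let $u=u(g)$ and $v=u(\tilde g)$, with multipliers $\lambda$ and $\mu$. Put

$$w=v-u,\qquad t=\|\tilde g-g\|_\infty,\qquad\ell=\log(1/t),$$

and suppose $0<t\le1/3$. By Lemma 2.1 and (4), $u$ and $v$ are continuous and $|w|\le t$.

Let $Q$ be a square of side $r$, parallel to the axes, whose closed concentric dilate $5Q$ lies in $\Omega$. Set

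$$\kappa=\|D^2w\|_{L^2(5Q)}+\|\operatorname{div}\lambda\|_{L^2(5Q)}+\|\operatorname{div}\mu\|_{L^2(5Q)}\le C.$$

Fix $0<\rho\le1/2$ and put $d=\rho r$. For a coordinate unit vector $e$, write $f_s(x)=f(x+se)$ and

$$G_e=\Big\{x\in2Q:\ \max_{0\le s\le d}|u_s(x)-u(x)|\ge4t\Big\}.$$

The multipliers need not be unique where the gradients vanish. They are nevertheless close to each other on $G_e$. To prove this we compare translates, in the spirit of Kruzhkov's doubling of variables [10].

**Lemma 2.3.** *We have*

$$\int_{G_e}|\lambda-\mu|^2\le C\rho r^2\big(\kappa+(\rho\ell)^{1/2}\big).$$

*Proof.* Let $(b,\nu)$ be either $(u,\lambda)$ or $(v,\mu)$, so that $|b-u|\le t$. We first show that

$$\int_{3Q\cap\{|u_s-u|\ge t\}}|\lambda_s-\nu|^2\le Cdr\ell\qquad(0<s\le d). \tag{6}$$

Take $T(0)=0$ and $T'(\cdot)=1/(t+|\cdot|)$. Let $x$ be a point where $D=|u_s(x)-u(x)|\ge t$, and consider those $\sigma\in[0,s]$ for which $u_\sigma(x)$ lies between $u(x)$ and $u_s(x)$. For a.e. such $x$, the integral of $|\nabla u_\sigma(x)|$ over these $\sigma$ is at least $D$. For the same $\sigma$, both $T'(u_\sigma-b)$ and $T'(u_\sigma-u_s)$ are at least $1/(3D)$. Therefore, at $x$,

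$$|\lambda_s-\nu|^2\le6\int_0^s|\nabla u_\sigma|\Big(T'(u_\sigma-b)|\lambda_\sigma-\nu|^2+T'(u_\sigma-u_s)|\lambda_\sigma-\lambda_s|^2\Big)d\sigma.$$

Integrate in $x$ and apply Lemma 2.2 ii), with $\eta=1$ on $3Q$, supported in $4Q$, and $|\nabla\eta|\le C/r$. The values of $|T|$ which occur are at most $C\ell$, so (6) follows.

Now take $T(0)=0$, with $T'=1$ on $\{2t<|\cdot|<5t\}$ and $T'=0$ elsewhere. For a.e. $x\in G_e$, the integral of $|\nabla u_s(x)|$ over $\{s\in[0,d]:3t<|u_s(x)-u(x)|<4t\}$ is at least $t$. Hence

$$t|\lambda-\mu|^2\le2\sum_{(b,\nu)}\int_0^dT'(u_s-b)|\nabla u_s|\,|\lambda_s-\nu|^2ds\quad\text{a.e. on }G_e.$$

Apply Lemma 2.2 ii) with $\eta=1$ on $2Q$, supported in $3Q$. Here $|T|\le3t$, and $T(u_s-b)=0$ unless $|u_s-u|\ge t$. By (6) and the Cauchy–Schwarz inequality,

$$t\int_{G_e}|\lambda-\mu|^2\le Cdt\big(r\kappa+(dr\ell)^{1/2}\big).\qquad∎$$

## 3. Hölder type stability

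We first obtain an estimate on one square, keeping the notation of §2.

**Theorem 3.1.** *Under H1 and H2, for every $0<\rho\le1/2$,*

$$\int_Q|\nabla w|^2\le C\Big[t^{4/3}\Big(\frac{r\kappa}\rho\Big)^{2/3}+tr(\rho\kappa)^{1/2}+tr\rho^{3/4}\ell^{1/4}+t\|\nabla w\|_{L^2(2Q)}\Big].$$

*Proof.* Let $Q'=\tau Q$ with $1<\tau<2$, and let $E'=\int_{Q'}|\nabla w|^2$. Call a point $x$ of a side of $Q'$ *flat* if $x\notin G_e$, where $e$ is the direction of that side.

Suppose that the values of $u$ at two flat points of one side differ by at least $8t$. Then their segments $[x,x+de]$ are disjoint. So a maximal $8t$-separated set of values of $u$ at flat points has at most $C/\rho$ elements. Let $B$ be the union of the intervals of radius $9t$ centred at these values. Then $|B|\le Ct/\rho$.

Let $X$ be a primitive of $1_B$, and put $\theta=X(v)-X(u)$. We have $|\theta|\le t$ and $|w-\theta|\le t$, and $w=\theta$ at every flat point. Lemma 2.2 i) gives

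$$\int_{Q'}|\nabla\theta|\le Ctr/\rho. \tag{7}$$

By (3),

$$(\mu-\lambda)\cdot\nabla(w-\theta)=1_{\{v\notin B\}}(\mu-\lambda)\cdot\nabla v+1_{\{u\notin B\}}(\lambda-\mu)\cdot\nabla u\ge0.$$

The field $\nabla w+\mu-\lambda$ is divergence free. By mollification, for a.e. $\tau$, Green's formula on $Q'$ holds with its pointwise boundary values, for all test functions in $H^1(Q')$. We test with $w-\theta$. Writing $G=G_{e_1}\cup G_{e_2}$, we get

$$E'\le\int_{Q'}\nabla w\cdot\nabla\theta+t\int_{\partial Q'}\big(|\nabla w|+1_G|\lambda-\mu|\big). \tag{8}$$

For $m>0$, let $Z=(1-m/|\nabla w|)^+\nabla w\in H^1$. Then

$$|\nabla w-Z|\le m,\qquad|\operatorname{div}Z|\le2|D^2w|\,1_{\{|\nabla w|>m\}}.$$

The set $\{|\nabla w|>m\}\cap Q'$ has measure at most $E'/m^2$. We use (7) and integrate $Z\cdot\nabla\theta$ by parts to find

$$\int_{Q'}\nabla w\cdot\nabla\theta\le\frac{Cmtr}\rho+\frac{2t\kappa\sqrt{E'}}m+t\int_{\partial Q'}|\nabla w|.$$

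The middle term is at most $E'/2+2t^2\kappa^2/m^2$. Inserting this in (8) and optimizing in $m$ gives

$$\int_Q|\nabla w|^2\le Ct^{4/3}(r\kappa/\rho)^{2/3}+Ct\int_{\partial Q'}\big(|\nabla w|+1_G|\lambda-\mu|\big).$$

The average over $\tau$ of the last integral is at most $C\big(\|\nabla w\|_{L^2(2Q)}+\|\lambda-\mu\|_{L^2(G)}\big)$. Lemma 2.3 completes the proof. ∎

When the feasible set moves, the general theory based on quadratic growth gives the exponent $1/2$, and further conditions are needed to reach the exponent $1$. See Gauvin and Janin [6] and Bonnans and Shapiro [1]. The solution of (1) is Lipschitz in the load, and the differentiability of such load-to-solution maps is studied in [3, 4]. For least gradient problems, which have no quadratic term, Górny [7] treats perturbations of the boundary values. Moradifam and Orozco-Fernandez [11] obtain rates for perturbations of the coefficients by estimating the dual field under nondegeneracy assumptions. We know of no earlier exponent above $1/2$ for general smooth boundary values in (1). The next theorem makes no assumption on the set $\{\nabla u=0\}$.

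**Theorem 3.2.** *Under H1 and H2,*

$$\|u(\tilde g)-u(g)\|_{H^1(\Omega)}\le C(\Omega,M)\,\|\tilde g-g\|_{L^\infty(\partial\Omega)}^{4/7}.$$

*Proof.* By Lemma 2.1 we may suppose $t$ small. By (4), it suffices to bound $E=\int_\Omega|\nabla w|^2$.

Take a Whitney decomposition of $\Omega$ into dyadic squares $Q_i$, of side $r_i$ comparable to their distance to $\partial\Omega$, such that the closed squares $5Q_i$ lie in $\Omega$ and have bounded overlap. At most $C/r$ squares have side $r$. Keep only those with $r_i\ge t^{2/7}$. There are at most $Ct^{-2/7}$ of them, and

$$\sum\kappa_i^2\le C,\qquad\sum r_i\le C\ell,\qquad\sum r_i^{7/6}+\sum r_i^{5/4}\le C.$$

The discarded part of $\Omega$ has area at most $Ct^{2/7}$. The Gagliardo–Nirenberg inequality [13] gives $\|\nabla w\|_4^2\le C\|w\|_\infty\|w\|_{H^2}\le Ct$. This part therefore contributes at most $Ct^{8/7}$ to $E$.

On $Q_i$, apply Theorem 3.1 with $\rho_i=t^{2/7}r_i^{-1/4}\le t^{3/14}$. Summing, we obtain

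$$E\le Ct^{8/7}\Big(1+\sum r_i^{5/6}\kappa_i^{2/3}+\sum r_i^{7/8}\kappa_i^{1/2}\Big)+Ct^{65/56}\ell^{5/4}+Ct^{6/7}\sqrt E.$$

Both sums are bounded, by Hölder's inequality. Since $65/56>8/7$, it follows that $E\le Ct^{8/7}$. ∎

## 4. Example

The Lipschitz estimate stated in [8, §4] for the interval $]0,1[$ already requires an additional assumption. With $F=1$ and boundary values $(0,t)$, $0\le t\le1/2$, the solution has derivative $(\sqrt{2t}-x)^+$, whose $L^2$ norm is of order $t^{3/4}$. This loss comes from a single thin layer.

In the plane we shall displace many layers at once. The load will be $F=\partial_xP$, where $P$ has narrow valleys, alternately vertical and slightly tilted. The gradient of $u(g)$ concentrates in the vertical valleys, and a small perturbation of $g$ drives it out of them. We prove this by the classical calibration method.

Fix a nonconstant $h\in C^3(\partial\Omega)$.

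**Lemma 4.1.** *There is a segment with interior in $\Omega$ which meets $\partial\Omega$ transversally at both ends, and at whose ends $h$ takes different values.*

*Proof.* Suppose that $h'\ne0$ at some point. By Sard's theorem, a transversal chord starts from that point. Move this end slightly if the two values coincide.

Otherwise $h$ is locally constant. Take a shortest segment joining boundary points with different values. It is normal to $\partial\Omega$ at both ends, and its interior avoids $\partial\Omega$. Its interior lies in $\Omega$, because each component of $\mathbb R^2\setminus\overline\Omega$ has connected boundary. ∎

Choose coordinates $(x,y)$ with this chord on $\{x=0\}$ and the larger value of $h$ at its lower end. Adding a constant to $h$ changes no gradient, and multiplying $h$ by a positive constant only rescales $t$. We may thus suppose that $h=1$ at the lower end and $h=-1$ at the upper end.

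Near the chord, $\Omega$ is the region between two smooth graphs $y_-(x)<y_+(x)$. For small $|x|$, the intervals $]y_-(x),y_+(x)[$ contain a fixed interval of length $l>0$. Put $h_\pm(x)=h(x,y_\pm(x))$, and fix $R_0\ge1$ with $|y|\le R_0$ on $\Omega$.

Let $N\ge64$. A *cell* is a set

$$K=\{|x-x_*|<6W,\ y_-(x)<y<y_+(x)\}$$

in this neighbourhood, on which $|h_\pm\pm1|\le1/N$. While working in one cell, we translate $x$ so that $x_*=0$. For small $k>0$ and $k^4\le\delta\le k^3$, set

$$d=k^2,\qquad L=Nk,\qquad\varepsilon=\frac{k^3}{16R_0},\qquad t=\varepsilon\delta,\qquad a=\frac t{Nd}.$$

From now on, $C$ is independent of $N,W,k,\delta$. The constants in $O(\cdot)$ may depend on $N$ and $W$, and $k$ is small in terms of these two numbers.

The valleys follow the curves

$$X_j(y)=jd\quad(j\text{ even}),\qquad X_j(y)=jd+2\varepsilon y/k\quad(j\text{ odd}),$$

which satisfy $|X_j-jd|\le d/8$. In $K$, define

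$$\rho=\min_j|x-X_j(y)|,\qquad\rho_0=\operatorname{dist}(x,2d\mathbb Z),\qquad r=\min(y-y_-,\,y_+-y),$$

$$\varphi_i=\Pi_{[0,1]}\Big(\frac{N(r-L)}k-i\Big)\ \ (i=0,1),\qquad q=\Pi_{[0,1]}\Big(\frac{\rho_0}\delta-1\Big),\qquad\eta=\Pi_{[0,1]}\Big(5-\frac{|x|}W\Big),$$

and

$$P=\eta\big(N\varphi_0(\rho-\delta)^++\varepsilon q\big).$$

Extend $P$ by zero to $\Omega$, and let $A=K\cap\{\rho_0\le2\delta\}$. Then

$$0\le P=O(k^2),\qquad|\partial_xP|\le2N+\frac\varepsilon\delta1_A,\qquad|A|\le\frac{CW\delta}d. \tag{9}$$

Finally, fix a smooth nondecreasing function $\Gamma$ with $\Gamma(s)=s$ for $|s|\le3$ and $\Gamma(s)=\pm4$ for $\pm s\ge5$.

**Proposition 4.1.** *There are $N\ge64$ and $c>0$ such that the following holds in every cell, for all sufficiently small $k$. Let $\|F\|_{L^2}\le1$ and $\|g\|_{C^3}\le1$, with $F=\partial_xP$ in $K$. Suppose that, after one constant is subtracted from $g$ and $u(g)$ :*

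*i) $g=aW\Gamma(x/W)$ on the top and bottom of $K$;*

*ii) $|u(g)|\le4aW$ in $K$, and $u(g)=\pm4aW$ on the sides $x=\pm6W$.*

*Then*

$$\int_K|\nabla u(g+th)-\nabla u(g)|^2\ge cWtk.$$

*Proof.* Write $u_i=u(g+ith)$ for $i=0,1$. Divide $K$ into

$$K_1=\{r<L\},\qquad K_2=\{L<r<L+2k/N\},\qquad K_3=\{r>L+2k/N\}.$$

*Step 1: calibrations.* Let $\zeta$ be odd, with $\zeta(s)=\min(s,(\frac14-s)^+)$ for $s\ge0$, and let

$$Z=d\sum_j\zeta\big((x-X_j(y))/d\big).$$

Then $|Z|\le\min(\rho,d/8)$, $|\partial_xZ|\le1$ and $\partial_yZ=O(k^2)$. Also $x-Z=X_j(y)$ when $|x-X_j(y)|\le d/8$.

Let $\Theta$ be a Lipschitz function whose derivative is $(\frac12+N^{-2})k^2$ on $]0,L[$, is $3k^2$ on $]L,L+2k/N[$, and is zero beyond. Define

$$\psi_0=-\varepsilon(1-\eta)y,\qquad\psi_1=k\,\Pi_{[-3W,3W]}(x-\varphi_1Z)-\Theta(y-y_-)+\Theta(y_+-y)-\varepsilon y,$$

$$\Lambda_i=(1-P+\partial_y\psi_i,\ -\partial_x\psi_i),\qquad S_i=1-|\Lambda_i|.$$

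We have $\operatorname{div}\Lambda_i=-F$ in $K$. Since $\partial_x\psi_i=O(k)$ and $\partial_y\psi_i=O(k^2)$,

$$S_i=P-\partial_y\psi_i-\tfrac12(\partial_x\psi_i)^2+O(k^4).$$

We claim that

$$S_0\ge\varepsilon1_{K\setminus A}-O(k^4),\qquad S_1\ge\varepsilon1_A-O(k^4). \tag{10}$$

The first bound follows from $P+\varepsilon(1-\eta)\ge\varepsilon q$. Where $|x-\varphi_1Z|\ge3W$, the second follows from $\partial_y\psi_1\le-\varepsilon$ and $\partial_x\psi_1=O(k^2)$. Elsewhere $\eta=1$, and there are four cases.

- In $K_1$, we have $P\le\varepsilon$, $\partial_x\psi_1=k+O(k^2)$ and $S_1=k^2/N^2+O(k^3)$.
- In $K_2$, we have $|\partial_x\psi_1|\le2k+O(k^2)$. Since $\varphi_0=1$ where $\nabla\varphi_1\ne0$, also $|\partial_y\psi_1+3k^2|\le N\varphi_0\rho+O(k^3)$. Hence $S_1\ge k^2-O(k^3)$.
- In $K_3\cap\{\rho>d/8\}$, we have $P\ge4k^2$, $|\partial_x\psi_1|\le2k$ and $\partial_y\psi_1=O(k^3)$. Hence $S_1\ge k^2$.
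- In $K_3\cap\{|x-X_j|<d/8\}$, we have $\nabla\psi_1=(0,-\varepsilon)$ for even $j$ and $\nabla\psi_1=(0,\varepsilon)$ for odd $j$. For odd $j$, the point is outside $A$ and $P\ge\varepsilon$.

This proves (10).

*Step 2: competitors.* Let $f(0)=0$ and $f'=(d/\delta)1_{\{\rho_0<\delta\}}$, so that $|f(s)-s|\le d$. Put $\vartheta=(1-r/L)^+$. For $i=0,1$, define

$$s=x+i\big(\vartheta Nd\,h_\pm(x)-(1-\vartheta)X_1(y)\big),\qquad\Phi=\vartheta^2s+(1-\vartheta^2)f(s),$$

using $h_-$ near the bottom and $h_+$ near the top. With $I_i=[-(1+i)aW,(1+i)aW]$, set

$$z_i=\Pi_{I_i}(a\Phi),\qquad\tilde u_i=\Pi_{I_i}u_i.$$

We have $\Phi=x+O(k^2)$, and $a\Phi=ax+ith_\pm$ on the top and bottom. Since $t\|h\|_\infty\le aW$ for small $k$, hypotheses i), ii) and (4) give $z_i-\tilde u_i\in H_0^1(K)$.

Let $e_i(\xi)=|\xi|-\Lambda_i\cdot\xi$. We shall prove that

$$\int_Ke_i(\nabla z_i)\le\frac{C\varepsilon aW}N,\qquad\int_K|\nabla z_i|\le CaW,\qquad\|\nabla z_i\|_\infty\le\frac{C\varepsilon}N. \tag{11}$$

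The gradient $\nabla z_i$ equals $a\nabla\Phi$ or zero, and it vanishes for $|x|>5W/2$. We therefore work in $|x|\le5W/2$. Let $m=\vartheta^2+(1-\vartheta^2)f'(s)$. Then

$$|\nabla\Phi-m\nabla s|\le C\vartheta d/L\le C\sqrt m\,k/N,$$

and in particular $|\nabla\Phi|\le C(1+m)$. Along each curve $r=\text{const}$ we have $ds/dx=1+O(k^2)$, so

$$\int(1+m)\,dx\le CW\quad\text{along each such curve}. \tag{12}$$

Since $m\le d/\delta$, the last two bounds in (11) follow.

For the first bound, let $\nu=\Lambda_i/|\Lambda_i|$. For any vector $\xi$ and any $\sigma>0$,

$$e_i(\xi)=S_i\,\nu\cdot\xi+|\xi|-\nu\cdot\xi\le|S_i|\,|\xi|+\frac{|\xi-\sigma\nu|^2}{2\sigma}.$$

In $K_1$ we have

$$|S_i|\le2k^2/N^2,\qquad\nu=(1,-ik)+O(k^2),\qquad\partial_xs=1+O(k),\qquad|\partial_ys+ik|\le Ck/N.$$

The last inequality uses $|h_\pm\pm1|\le1/N$. Taking $\sigma=m\,\partial_xs$ gives $|\nabla\Phi-\sigma\nu|\le C(m+\sqrt m)k/N$. Hence

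$$e_i(\nabla\Phi)\le C(1+m)k^2/N^2\quad\text{in }K_1.$$

In $K_2\cup K_3$ we have $\nabla\Phi=m(1,-2i\varepsilon/k)$. Here $m$ vanishes unless $|x-X_j|\le\delta$ for some $j\equiv i\pmod2$, and at such points $P=i\varepsilon$. If $i=0$, then $\Lambda_0=(1,0)$ there, and $e_0(\nabla\Phi)=0$. If $i=1$, Step 1 gives $\Lambda_1=(1-3k^2+O(k^3),O(k))$ at such points of $K_2$, and $\Lambda_1=(1,0)$ at such points of $K_3$. Thus

$$e_i(\nabla\Phi)\le4k^2m\ \text{ in }K_2,\qquad e_i(\nabla\Phi)\le Ck^4m\ \text{ in }K_3.$$

The variable $r$ ranges over an interval of length $Nk$ in $K_1$, and of length $2k/N$ in $K_2$. Integration with (12) now proves (11).

*Step 3: comparison.* Replace $u_i$ by $u_i-\tilde u_i+z_i$ in $K$. This is admissible in (1). At a.e. point one of $\nabla\tilde u_i$ and $\nabla(u_i-\tilde u_i)$ vanishes, and

$$\int_KF(\tilde u_i-z_i)=\int_K\Lambda_i\cdot\nabla(\tilde u_i-z_i).$$

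The optimality of $u_i$ therefore gives

$$\int_KS_i|\nabla\tilde u_i|\le\int_Ke_i(\nabla\tilde u_i)\le\int_Ke_i(\nabla z_i)+\|\nabla z_i\|_\infty\int_K\big(|\nabla z_i|+|\nabla u_i|\big).$$

Since $|u_i|\le5aW$ in $K$, Lemmas 2.1 and 2.2 i), applied in $\Omega$, give $\int_K|\nabla u_i|\le CaW$. By (10) and (11),

$$\int_{K\setminus A}|\nabla\tilde u_0|+\int_A|\nabla\tilde u_1|\le\frac{CaW}N. \tag{13}$$

Integration along horizontal segments gives $\int_K|\nabla\tilde u_0|\ge2aWl$. Where $|u_0|<aW$ we have $|u_1|<2aW$, so

$$|\nabla(u_1-u_0)|\ge|\nabla\tilde u_0|-|\nabla\tilde u_1|\quad\text{a.e. in }K.$$

Fix $N$ so that $C/N\le l$ in (13). Then $\int_A|\nabla(u_1-u_0)|\ge aWl$. By (9),

$$\int_K|\nabla(u_1-u_0)|^2\ge\frac{(aWl)^2}{|A|}\ge\frac{Wt\varepsilon}{CN^2d}=cWtk.\qquad∎$$

To obtain one load and one boundary datum, we use infinitely many cells. The next lemma separates them.

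**Lemma 4.2.** *Let $g\in C^3(\partial\Omega)$, and let $P$ be any function with $0\le P\le1$ and $F=\partial_xP\in L^2(\Omega)$. Suppose that $P=0$ for $b<x<b+W$, where $0<W\le R_0$. Suppose also that $g\le c_*$ for $x\le b+W$, and that $u(g)\le c_*+W^3/(16R_0^2)$ for $x=b+W$. Then $u(g)\le c_*$ for $x\le b$.*

*Proof.* Put $R=W+R_0^2/W$, and let $D$ be the distance to the point $(b+R,0)$. On $\Omega\cap\{x<b+W\}$, define

$$\bar u=c_*+\int_D^\infty\Big(\frac Rs-1\Big)^+ds,\qquad\bar\lambda=\begin{cases}(1-P,0)&\text{if }x<b,\\-\min(1,R/D)\nabla D&\text{if }x>b.\end{cases}$$

This pair is calibrated. The field $\nabla\bar u+\bar\lambda+(P,0)$ equals $(1,0)$ for $x<b$ and $-R\nabla D/D$ for $x>b$. It is divergence free on each side, and its first component does not increase across $x=b$. Hence $-\operatorname{div}(\nabla\bar u+\bar\lambda)\ge F$.

For $x=b+W$ we have $D^2\le R^2-RW\le(R-W/2)^2$. There $\bar u-c_*\ge W^2/(8R)\ge W^3/(16R_0^2)$. We may therefore test with $(u(g)-\bar u)^+1_{\{x<b+W\}}$, and (3) gives $u(g)\le\bar u$. Finally, $\bar u=c_*$ for $x\le b$. ∎

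The symmetry $(x,u)\mapsto(-x,-u)$ gives the corresponding lower bound. For $2\le p\le\infty$, put

$$\gamma_p=\frac{7p-6}{12p-10},\qquad\text{so that}\quad\gamma_2=\frac47,\quad\gamma_\infty=\frac7{12}.$$

**Theorem 4.1.** *Let $h\in C^3(\partial\Omega)$ be nonconstant, let $2\le p\le\infty$, and let $\omega>0$ satisfy $\omega(t)=o(t^{\gamma_p})$ as $t\searrow0$. There exist $F\in L^p(\Omega)$ and $g\in C^\infty(\partial\Omega)$ such that*

$$\limsup_{t\searrow0}\frac{\|\nabla u(g+th)-\nabla u(g)\|_{L^2(\Omega)}}{\omega(t)}=+\infty.$$

*Proof.* Fix $N$ as in Proposition 4.1. Take $b_0>0$ small, and put $b_n=2^{-n}b_0$. The $n$-th cell lies over $[b_{n+1},b_n]$, so its centre is $x_n=3b_n/4$ and $W_n=b_n/24$. Give it a small parameter $k_n$, to be chosen below, and

$$\delta_n=k_n^{3+1/(p-1)}\qquad(\delta_n=k_n^3\text{ if }p=\infty).$$

Let $P_n,a_n,t_n$ be the corresponding objects. Then $t_nk_n$ is a fixed positive multiple of $t_n^{2\gamma_p}$. Define

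$$P=\sum_{n\ge0}P_n,\qquad F=\partial_xP,\qquad G(x)=\sum_{n\ge0}a_nW_n\Big(4+\Gamma\Big(\frac{x-x_n}{W_n}\Big)\Big),$$

and let $g(x,y)=G(x)$ on $\partial\Omega$.

For finite $p$, each cell satisfies $(\varepsilon/\delta)^p\delta/d\le1$. For $p=\infty$, it satisfies $\varepsilon/\delta\le1$. By (9), $F\in L^p$. In all cases $(\varepsilon/\delta)^2\delta/d\le1$, so $\|F\|_2^2\le CN^2b_0\le1$ if $b_0$ is small.

The function $G$ is nondecreasing. For $|x-b_n|\le W_n$, it equals a constant $c_n$ and $P$ vanishes. Choose $k_n\to0$ so rapidly that :

- each $k_n$ is small enough for Proposition 4.1, and $P\le1$;
- the series for $G$ converges with all its derivatives, and $\|g\|_{C^3}\le1$;
- $c_n\le W_{n+1}^3/(16R_0^2)$ for every $n$;
- $\omega(t_n)^2/(W_nt_nk_n)\to0$.

Constants solve (2) with $\lambda=(-P,0)$, so $0\le u(g)\le c_0$. By induction, Lemma 4.2 gives $u(g)\le c_n$ for $x\le b_n$. Its symmetric version, together with $u(g)\ge0$, gives $u(g)\ge c_n$ for $x\ge b_n$.

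Since $c_n-c_{n+1}=8a_nW_n$, every cell satisfies the hypotheses of Proposition 4.1. Thus

$$\|\nabla u(g+t_nh)-\nabla u(g)\|_2^2\ge cW_nt_nk_n,$$

and the theorem follows. ∎

**Remark.** For constant $h$ we have $u(g+th)=u(g)+th$, so the restriction on the direction is necessary. For $L^2$ loads, the class considered in [8], Theorems 3.2 and 4.1 match with no logarithmic loss. For $L^p$ loads with $p>2$, they only place the optimal exponent in $[4/7,\gamma_p]$. Our examples have oscillating loads and nonconstant boundary values, and we make no claim of optimality when $F$ or $g$ is constant.

## References

[1] **Bonnans J.F., Shapiro A.** Perturbation Analysis of Optimization Problems, Springer, 2000.

[2] **Brezis H.** Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations, in Contributions to Nonlinear Functional Analysis, Academic Press, 1971, pp 101-156.

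[3] **Christof C.** Sensitivity analysis of elliptic variational inequalities of the first and the second kind, Dissertation, TU Dortmund, 2018.

[4] **De los Reyes J.C., Meyer C.** Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the 2nd kind, arXiv:1404.4787.

[5] **Ekeland I., Temam R.** Analyse convexe et problèmes variationnels, Dunod–Gauthier-Villars, Paris, 1974.

[6] **Gauvin J., Janin R.** Directional behaviour of optimal solutions in nonlinear mathematical programming, Mathematics of Operations Research **13**, 1988, pp 629-649.

[7] **Górny W.** Applications of optimal transport methods in the least gradient problem, arXiv:2102.05887.

[8] **Hilout S.** Directional Lipschitzian optimal solution in infinite-dimensional optimization problems.

[9] **Janin R., Gauvin J.** Lipschitz-type stability in nonsmooth convex programs, SIAM Journal on Control and Optimization **38**, 1999, pp 124-137.

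[10] **Kruzhkov S.N.** First order quasilinear equations in several independent variables, Mathematics of the USSR-Sbornik **10**, 1970, pp 217-243.

[11] **Moradifam A., Orozco-Fernandez G.** Quantitative stability of generalized $p$-area minimizing surfaces, arXiv:2605.24317.

[12] **Mossolov P.P., Miasnikov V.P.** Variational methods in the theory of the fluidity of a viscous-plastic medium, PMM **29**, 1965, pp 468-492.

[13] **Nirenberg L.** On elliptic partial differential equations, Annali della Scuola Normale Superiore di Pisa **13**, 1959, pp 115-162.
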